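\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\GG}{\mathfrak{G}}
\newcommand{\Ju}{J^{\uparrow}}
\newcommand{\Jd}{J^{\downarrow}}
\newcommand{\dfc}{\operatorname{def}}
\newcommand{\kk}[1]{\langle #1\rangle}

\title{Consistent Convolutions on Directed Graphs are Holomorphic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Holomorphic functions of the Laplacian $L$ provide a notion of convolution on directed graphs that behaves consistently across resolution scales. We prove that there is no other. Consider any linear filter that depends continuously on the weights and treats disjoint graphs separately. If it commutes with merging indistinguishable nodes, then it equals $g(L)$ for a single holomorphic function $g$. If it commutes only up to an error $\varepsilon$, then it lies within $\varepsilon$ of such a filter on all graphs simultaneously. This bound is independent of graph size, and its constant is optimal. We use it to determine all consistent filters that are stable or scale-insensitive, and to decide which undirected spectral filters extend to directed graphs. A companion theorem derives the undirected functional calculus, and the combination of forward and backward filters on balanced digraphs, from the same principle.
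\end{abstract}

\section{Introduction}

On Euclidean space and on groups, convolution is forced by symmetry: the linear maps that commute with translations are the convolutions \citep{kondor}. A typical graph has no symmetries. Convolution on graphs was therefore defined by analogy, as applying a scalar function $g$ to a graph Laplacian \citep{bruna,defferrard}. \citet{holonets} carried this definition over to directed graphs, by taking $g$ holomorphic and replacing the graph Fourier transform with a contour integral.

A main argument for these filters is their behaviour on different graphs that describe the same object. They transfer between discretizations \citep{levie,ruiz}, and for suitable $g$ they converge when tightly connected clusters collapse to single nodes \citep{resolvnet,holonets,koke26a,koke26b}. All these results start from a spectral filter and deduce consistency. They leave open how much is lost by insisting on the spectral form. On directed graphs the question is pressing, since holomorphy is a severe restriction: it excludes, for example, every non-zero band-limited filter.

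Existing characterizations do not answer it. A matrix that commutes with a given shift operator is a polynomial in that operator, if each eigenvalue has only one Jordan block \citep{sandryhaila}. This concerns one graph, and it presupposes the shift. Equivariance under graph isomorphisms \citep{maron,dehaan} leaves a filter essentially unconstrained. \citet{parada} fixes spectral filters and classifies the maps that transfer them. \citet{position} note that no accepted criterion for being a spectral network exists, and propose one based on eigenbasis symmetries.

\paragraph{Contributions:}
We prove the converse to consistency. Our hypothesis concerns only those coarse-grainings that merge nodes receiving identical input from all other clusters. It assumes no spectral structure, no differentiability and no bound on the receptive field. We show that a linear filter which respects these coarse-grainings up to an error $\varepsilon$ is within $\varepsilon$ of a holomorphic filter $g(L)$, on directed graphs of every size (Theorem~\ref{main}). Both the Laplacian and the holomorphic functional calculus thus appear as conclusions. We then identify which functions $g$ occur, and find that the two filter banks of \citet{holonets}, monomials and resolvent powers, are complete for their respective purposes (Section~\ref{banks}). Finally we treat nonlinear message passing, undirected graphs and filters that use both edge directions (Section~\ref{networks}).

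\section{Signal processing across resolution scales}\label{setting}

We use the weighted setting of \citet{holonets}.

\paragraph{Weighted directed graphs:}
A graph $G$ consists of a finite non-empty node set $\mathcal G$, \textbf{node weights} $\mu_i>0$ and \textbf{edge weights} $W_{ij}\ge0$ for $i\neq j$. Its in-degree \textbf{Laplacian} acts on signals $f:\mathcal G\to\R$ by
\[
(Lf)(i)=\frac1{\mu_i}\sum_{j\ne i}W_{ij}\,\big(f(i)-f(j)\big).
\]
The pair $(L,\mu)$ determines the graph. For $\kappa\in(0,\infty]$, let $\GG_\kappa$ be the class of graphs with $L_{ii}\le\kappa$ for all $i$. Thus $\GG_\infty$ contains all graphs. For finite $\kappa$ the matrix $P=Id-L/\kappa$ is \textbf{stochastic} (non-negative with unit row sums), and every stochastic matrix arises in this way, with any prescribed node weights. In particular $\GG_1$ covers random-walk normalization.

\paragraph{Feature spaces:}
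We measure errors node-wise, by $\|f\|=\max_i|f(i)|$ and the induced norm $\|A\|=\max_i\sum_j|A_{ij}|$. Adjoints $A^*$ refer to the inner product with weights $\mu_i$.

\paragraph{Coarse-graining:}
A surjection $q:\mathcal G\to\underline{\mathcal G}$ partitions the nodes into clusters. The coarse graph $\underline G$ has weights
\[
\underline\mu_R=\sum_{i\in R}\mu_i,\qquad \underline W_{RS}=\sum_{i\in R}\sum_{j\in S}W_{ij}\quad(R\ne S).
\]
Signals are interpolated by $\Ju u=u\circ q$ and projected by $(\Jd f)(R)=\underline\mu_R^{-1}\sum_{i\in R}\mu_if(i)$. One has $\Jd\Ju=Id$ and $\underline L=\Jd L\Ju$.

\begin{Def}
A coarse-graining is \textbf{exact} if, for all clusters $R\neq S$, the input per unit weight $\mu_i^{-1}\sum_{j\in S}W_{ij}$ is the same for all $i\in R$. Equivalently, $L\Ju=\Ju\underline L$.
\end{Def}

This is lumpability in the sense of \citet{kemeny}, and a weighted form of external equitable partitions \citep{schaub}. Splitting a node into identical copies gives an example, as does refining a grid along a direction in which nothing varies.

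\paragraph{Filters:}
We admit arbitrary dependence on the graph, subject only to continuity and to the usual rule for batching.

\begin{Def}\label{filterdef}
A \textbf{filter} on a class of graphs assigns to each $G$ a matrix $F(G)\in\R^{\mathcal G\times\mathcal G}$, equivariantly under relabelling of nodes, such that $F(G)$ is continuous in $(W,\mu)$ for each node set, and $F(G\sqcup G')=F(G)\oplus F(G')$ for disjoint unions. The \textbf{defect} of a filter on $\GG_\kappa$ is
\[
\dfc(F)=\sup\big\|F(G)\Ju-\Ju F(\underline G)\big\|,
\]
taken over all exact coarse-grainings of all $G\in\GG_\kappa$. We call $F$ \textbf{consistent} if $\dfc(F)=0$.
\end{Def}

\paragraph{The holomorphic functional calculus:}
Let $U_\kappa=\{z:|z-\kappa|<\kappa\}$ for finite $\kappa$, and $U_\infty=\{z:\operatorname{Re}z>0\}$. For $G\in\GG_\kappa$ the spectrum of $L$ lies in $\overline{U_\kappa}$. Eigenvalues on the boundary have only trivial Jordan blocks, since stochastic matrices have bounded powers. A \textbf{symbol} is a function $g:\overline{U_\kappa}\to\C$ that is holomorphic on $U_\kappa$ and satisfies $g(\bar z)=\overline{g(z)}$. We impose no continuity at the boundary. Set
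\[
g(L)=\sum_{\lambda\in\sigma(L)}\ \sum_{j<m_\lambda}\frac{g^{(j)}(\lambda)}{j!}(L-\lambda\, Id)^j\,\Pi_\lambda ,
\]
where $\Pi_\lambda$ is the spectral projection and $m_\lambda$ is the size of the largest Jordan block at $\lambda$. On any finite set of graphs, $g(L)$ agrees with one interpolating polynomial in $L$. Hence $g(L)\Ju=\Ju g(\underline L)$ for every exact coarse-graining.

\section{Consistent convolutions on directed graphs}

\subsection{The characterization theorem}

The defect measures, up to a factor of two, how far a filter is from being holomorphic:

\begin{Thm}\label{main}
Let $\kappa\in(0,\infty]$ and let $F$ be a filter on $\GG_\kappa$ with finite defect. Then there is a symbol $g$ such that
\begin{equation}\label{mainbound}
\|F(G)-g(L)\|\le\dfc(F)\qquad\text{for every }G\in\GG_\kappa .
\end{equation}
In particular, every consistent filter has the form $g(L)$. The right-hand side of (\ref{mainbound}) cannot be replaced by $c\cdot\dfc(F)$ for any constant $c<1$.
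\end{Thm}

Appendices~\ref{app:cancel} and~\ref{app:main} contain the proof. The triangle inequality gives the reverse estimate, so that
\[
\tfrac12\dfc(F)\ \le\ \inf_g\ \sup_{G\in\GG_\kappa}\|F(G)-g(L)\|\ \le\ \dfc(F).
\]
Note that $F$ may depend on $W$ and $\mu$ separately. That only the combination $L$ matters is part of the conclusion.

Neither requirement in Definition~\ref{filterdef} can be omitted. Global mean pooling commutes with every $\Ju$, but couples disjoint graphs. Applying a discontinuous additive function $\R\to\R$ to each entry of $L$ also commutes with exact coarse-graining, but does not give a function of $L$ in the above sense.

\subsection{How consistency produces a spectral response}

A small example shows the mechanism. Let a node $o$ receive edges of weight $2$ and $1$ from nodes $a$ and $b$, with no further edges and $(\mu_o,\mu_a,\mu_b)=(1,2,1)$. The signal $f=(0,1,-2)$ satisfies $Lf=0$, so every spectral filter outputs $0$ at $o$. To see that every consistent filter does so too, let $T$ be the star with three leaves and unit weights. For $j=1,2,3$, let $q_j$ send the centre to $o$, leaf $j$ to $b$, and the other two leaves to $a$. These coarse-grainings are exact, and
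\[
f\circ q_1+f\circ q_2+f\circ q_3=0 .
\]
Applying $F(T)$ and evaluating at the centre gives $3\,(F(G)f)(o)=0$.

In general we only know that $(L^kf)(o)=0$ for all $k$. This says that $f$ vanishes \emph{on average} along a random walk started at $o$. We turn this average into an identity. We couple many walkers so that each one follows the correct Markov chain, while their signal values, slightly corrected, sum to exactly zero at all times. The configurations of the walkers form a finer graph, and each walker defines an exact coarse-graining of it. The difficulty is that edge weights and signal values may be irrational, and that the correction must live on a graph of bounded size. Lemma~\ref{cancel} achieves this. The Hahn--Banach theorem then gives (\ref{mainbound}), and holomorphy follows by embedding Jordan blocks into Laplacians.

The last step is borrowed from free function theory, where locally bounded matrix functions respecting \emph{all} linear intertwiners are known to be analytic \citep{taylor,kvv}. Here only the $0$-$1$ matrices $\Ju$ are available, and only approximately. Related rigidity results derive structure from naturality for operations on probability distributions \citep{giry} and for numerical integrators \citep{bseries}. The use of Markovian couplings as common refinements goes back at least to \citet{diaconis}; see \citet{xiang} for the reversible case.

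\subsection{Complete filter banks}\label{banks}

We now determine which symbols occur. Proofs are in Appendix~\ref{app:banks}. Call $F$ \textbf{stable} if $\sup_G\|F(G)\|<\infty$.

\subsubsection{Bounded spectral domain: power series}

\begin{Thm}\label{bounded}
Let $\kappa<\infty$ and $P=Id-L/\kappa$. A filter on $\GG_\kappa$ is consistent and stable if and only if
\[
F(G)=\sum_{k\ge0}a_kP^k\qquad\text{with real $a_k$ and }\sum_{k\geq 0}|a_k|<\infty .
\]
In this case $\sup_G\|F(G)\|=\sum_k|a_k|$.
\end{Thm}

The monomials in $P$, which are the Faber polynomials of the disc, therefore approximate every such filter uniformly over all graph sizes. If $F(G)$ is always stochastic, then $\sum_k|a_k|=1=\sum_ka_k$. So the consistent averaging filters are exactly the random-walk graph diffusions of \citet{gasteiger}.

\subsubsection{Unbounded spectral domain: resolvents}

A \textbf{sector} is a set $\{z\ne0:|\arg z|\le\vartheta\}$ with $\vartheta<\pi/2$.

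\begin{Thm}\label{unbounded}
A map $G\mapsto F(G)$ on $\GG_\infty$ is a consistent filter if and only if $F(G)=g(L)$ for a symbol with $g(z)\to g(0)$ as $z\to0$ in every sector. It is in addition stable if and only if
\[
F(G)=\int_{[0,\infty)}e^{-tL}\,d\nu(t)
\]
for a finite signed measure $\nu$.
\end{Thm}

The Laplace-transform filters that \citet{koke26b} introduce by design are thus forced by consistency and stability. Every $\lambda\geq0$ is an eigenvalue of an undirected two-node graph, so the identity theorem also settles the extension problem:

\begin{Cor}\label{extension}
A spectral filter $h(L)$ on undirected graphs extends to a consistent filter on all directed graphs if and only if $h:[0,\infty)\to\R$ is the restriction of a symbol as in Theorem~\ref{unbounded}. The extension is unique.
\end{Cor}

\paragraph{Scale-insensitivity:}
Let $G_c$ have fixed node weights and edge weights $W^{\rm regular}+c\,W^{\rm high}$, where $W^{\rm high}$ has equal in- and out-degree at each node. Let $\underline G$ arise by collapsing the connected components of $W^{\rm high}$. This coarse-graining is generally not exact. Call $F$ \textbf{scale-insensitive} if always $F(G_c)\to\Ju F(\underline G)\Jd$ as $c\to\infty$. \citet[Theorem~3.3]{holonets} prove this for the \textbf{Dir-ResolvNet filters} $\sum_{k=1}^K\theta_k(Id+L)^{-k}$. These turn out to be dense:

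\begin{Thm}\label{scale}
For a consistent filter $F=g(L)$ on $\GG_\infty$, the following are equivalent.
\begin{enumerate}
\item[(a)] $F$ is scale-insensitive, and bounded on the graphs of each fixed size.
\item[(b)] $g(z)\to0$ as $z\to\infty$ in every sector.
\item[(c)] For each $N$, $F$ is a limit of Dir-ResolvNet filters, uniformly over all graphs with at most $N$ nodes and arbitrary weights.
\end{enumerate}
\end{Thm}

For a stable filter the limit in (b) is $\nu(\{0\})$. Up to a skip connection, consistency and stability therefore already imply scale-insensitivity. Scale-insensitivity alone does not force the spectral form: the entrywise minimum of $(Id+L)^{-1}$ and $(Id+L)^{-2}$ has this property, but its row sums vary with the graph.

\section{Consistent networks}\label{networks}

Theorem~\ref{main} applies to each pair of input and output channels of a layer. A layer whose linear part is a matrix of consistent filters is hence a forward HoloNet layer based on $L$. We next consider two ways of going beyond such layers.

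\paragraph{Nonlinear message passing:}
Call a network \textbf{diffusive} if it is a composition of layers
\[
h_i\longmapsto\phi\Big(h_i,\ \frac1{\mu_i}\sum_{j\neq i}W_{ij}\,\psi(h_i,h_j)\Big),\qquad\psi(u,u)=0,
\]
with otherwise arbitrary functions $\phi,\psi$. On $\GG_1$ this includes mean aggregation and attention with prior weights $P_{ij}$, because $\sum_jP_{ij}\chi(h_i,h_j)=\chi(h_i,h_i)+\sum_{j\neq i}P_{ij}[\chi(h_i,h_j)-\chi(h_i,h_i)]$ for any function $\chi$.

\begin{Cor}\label{mpnn}
Let $F$ be a filter on $\GG_\kappa$. Suppose that for every finite set of graphs, some diffusive network $\Phi$ satisfies $\|\Phi(G,f)-F(G)f\|\le\eta$ for all these graphs and all $\|f\|\le1$. Then one symbol $g$ satisfies $\|F(G)-g(L)\|\le2\eta$ for all $G\in\GG_\kappa$.
\end{Cor}

Indeed, grouping the sum over $j$ by clusters shows that each layer commutes with $\Ju$ for exact coarse-grainings. Hence $\dfc(F)\le2\eta$. For linear targets, unlimited depth, width and nonlinearity thus improve the worst-case error by at most a factor of two over a single holomorphic filter.

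\paragraph{Forward and backward filters:}
Call a graph \textbf{balanced} if $\sum_jW_{ij}=\sum_jW_{ji}$ for all $i$. Then $L^*$ is the Laplacian of the reversed graph. Call a coarse-graining \textbf{two-sided exact} if it is exact for the graph and for its reversal. On undirected graphs this is the same as being exact.

\begin{Thm}\label{twosided}
Let $F$ be a filter on the class of balanced graphs, or on the class of undirected graphs. The following are equivalent.
\begin{enumerate}
\item[(a)] $F(G)\Ju=\Ju F(\underline G)$ for all two-sided exact coarse-grainings within the class.
\item[(b)] On each finite set of graphs, $F(G)=p(L,L^*)$ for one real polynomial $p$ in two non-commuting variables.
\item[(c)] On each compact set of graphs, $F$ is a uniform limit of such polynomials.
\end{enumerate}
For undirected graphs, they hold if and only if $F(G)=g(L)$ with $g:[0,\infty)\to\R$ continuous.
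\end{Thm}

Here a compact set means finitely many node sets, each with a compact set of weights. Appendix~\ref{app:two} contains the proof. The polynomials $p(L,L^*)$ are what deep linear HoloNets with polynomial forward and backward banks compute. In the undirected case, Theorem~\ref{twosided} shows that the graph Fourier basis diagonalizes every consistent filter.

\section{Conclusion}

We showed that consistency under exact coarse-graining characterizes spectral convolution. It yields holomorphic functions of $L$ on directed graphs, continuous functions of $L$ on undirected graphs, and non-commutative functions of $L$ and $L^*$ on balanced graphs when both directions are used. In the directed case the characterization is quantitative, with an optimal constant that does not depend on graph size. Operators that do not preserve constant signals, such as symmetrically normalized adjacency matrices, are not consistent in our sense. We have not proved a quantitative version of Theorem~\ref{twosided}, nor a version of Theorem~\ref{main} in the weighted $2$-norm.

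\appendix

\section{Notation}

We write $\one$ for the constant signal and $e_x$ for the standard basis vectors. A \textbf{chain} $(X,P)$ is a finite set with a stochastic matrix. A \textbf{lumping} from $(X,P)$ to $(X',P')$ is a map $q:X\to X'$, not necessarily onto, with
\[
\sum_{y:\,q(y)=y'}P(x,y)=P'(q(x),y')\qquad\text{for all }x\in X,\ y'\in X' .
\]
Equivalently, $P(u\circ q)=(P'u)\circ q$ for all $u$. Compositions of lumpings are lumpings. The \textbf{two-node graph with eigenvalue $\lambda$} has unit node weights and $W_{12}=W_{21}=\lambda/2$. It satisfies $L(1,-1)^\top=\lambda(1,-1)^\top$.

\section{Exact cancellation by coupled random walks}\label{app:cancel}

The following construction is the core of the proof. It involves no filter.

\begin{Lem}\label{cancel}
Let $(X,P)$ be a chain, $o\in X$ and $f:X\to\R$. Suppose that $(P^kf)(o)=0$ for all $k\ge0$, and that $P^kf\to0$. Then there is $N_0$ such that for every $\eta>0$ there exist
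\begin{enumerate}
\item[(i)] a chain $(H,Q)$ with $|H|\le N_0$, a lumping $\varphi:H\to X$ and a function $r:H\to\R$ with $\|r\|\le\eta$,
\item[(ii)] a chain $T$, a state $\tau\in T$ and lumpings $q_1,\dots,q_n:T\to H$ with $\varphi(q_j(\tau))=o$ for all $j$,
\end{enumerate}
for which
\begin{equation}\label{cancelid}
\sum_{j=1}^n(f\circ\varphi+r)\circ q_j=0\qquad\text{on all of }T .
\end{equation}
\end{Lem}

\begin{proof}
We may assume $f\ne0$. We proceed in three steps.

\textbf{Step 1: Linear coordinates.} Let $b_1=f,b_2,\dots,b_d$ be a basis of $\operatorname{span}\{P^kf:k\ge0\}$, and put $b=(b_1,\dots,b_d):X\to\R^d$. The span is $P$-invariant, so there is a matrix $A$ with
\[
\sum_yP(x,y)\,b(y)=A\,b(x)\qquad\text{for all }x .
\]
The hypotheses give $b(o)=0$ and $P^kb_l\to0$ for each $l$. By linear independence, $A^k\to0$. Hence there are $\theta<1$ and a norm $|\cdot|$ on $\R^d$ with $|Av|\le\theta|v|$ for all $v$. Rescale this norm so that $|v|\le1-\theta$ on the cube $[-2,2]^d$.

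\textbf{Step 2: Passing to a lattice.} For a positive integer $m$, let
\[
H=\{(x,z)\in X\times\Z^d:\ |z-m\,b(x)|\le1\},\qquad\varphi(x,z)=x .
\]
For each $x$, the point $z$ ranges over the lattice points in a translate of one fixed bounded set. So $|H|\le N_0$ with $N_0$ independent of $m$. Put $r(x,z)=z_1/m-f(x)$. Then $\|r\|=O(1/m)$, and we fix $m$ so large that $\|r\|\le\eta$. Note that $(f\circ\varphi+r)(x,z)=z_1/m$.

Define $Q$ by the following random step from $(x,z)$ to $(y,z')$. Draw $y\sim P(x,\cdot)$. Independently, draw $u$ uniformly from $[0,1)^d$ and $\xi$ uniformly from $\{-1,0,1\}^d$. Set
\[
c=m\,b(y)+A\big(z-m\,b(x)\big),\qquad z'=\lfloor c+u\rfloor+\xi ,
\]
where rounding is coordinatewise. Since $z'-c\in[-2,2]^d$, we have $|z'-m\,b(y)|\le\theta+(1-\theta)=1$. So the step stays in $H$, and $\varphi$ is a lumping. Given $y$, the mean of $z'$ is $c$, and $\E c=mAb(x)+Az-mAb(x)=Az$. Writing $z(h)$ for the lattice coordinate of $h\in H$, we have shown
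\begin{equation}\label{drift}
\sum_{h'}Q(h,h')\,z(h')=A\,z(h).
\end{equation}
The noise $\xi$ ensures one more property. For each $h$ there are states $h_0,\dots,h_d$ with
\begin{equation}\label{moves}
Q(h,h_l)>0\quad(0\le l\le d),\qquad z(h_l)-z(h_0)=e_l\quad(1\le l\le d).
\end{equation}
Indeed, take any $y$ with $P(x,y)>0$, and let $h_0=(y,\lfloor c\rfloor)$ and $h_l=(y,\lfloor c\rfloor+e_l)$.

\textbf{Step 3: Coupling the walkers.} Let $\gamma$ be the smallest positive entry of $Q$, and let $K=|H|^2\max_h\|z(h)\|_1$. Choose $n$ with $\gamma n/|H|\ge K+1$. Define
\[
T=\Big\{(h^1,\dots,h^n)\in H^n:\ \sum_jz(h^j)=0\Big\},\qquad q_j(h^1,\dots,h^n)=h^j .
\]
Let $\tau$ have all entries equal to $(o,0)$, which lies in $H$ since $b(o)=0$. Identity (\ref{cancelid}) holds by the definition of $T$. It remains to construct a random step within $T$ under which each single walker moves according to $Q$.

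Fix a configuration in $T$, with $n_h$ walkers at $h$. We first choose the numbers $N_{hh'}$ of walkers that move from $h$ to $h'$, by systematic sampling \citep{madow}. Cut $[0,n_h)$ into consecutive half-open intervals of lengths $n_hQ(h,h')$, $h'\in H$. Let $N_{hh'}$ count the points of $s+\Z$ in the interval of $h'$, where $s$ is uniform in $[0,1)$. Then
\begin{equation}\label{plan}
\sum_{h'}N_{hh'}=n_h,\qquad\E N_{hh'}=n_hQ(h,h'),
\end{equation}
and $|N_{hh'}-n_hQ(h,h')|<1$. By (\ref{drift}),
\[
\sum_{h,h'}n_hQ(h,h')z(h')=A\sum_hn_hz(h)=0 .
\]
The residual $v=\sum_{h,h'}N_{hh'}z(h')\in\Z^d$ therefore satisfies $\E v=0$ and $\|v\|_1\le K$.

We now remove this residual. Let $h$ be a state with $n_h\ge n/|H|$, chosen as a function of the configuration, and let $h_0,\dots,h_d$ be as in (\ref{moves}). Subtract $v_l$ from $N_{hh_l}$ for $1\le l\le d$, and add $\sum_lv_l$ to $N_{hh_0}$. Each of these entries exceeded $\gamma n/|H|-1\ge K$, so it remains a non-negative integer. The correction preserves row sums and has mean zero, so (\ref{plan}) still holds. By (\ref{moves}), the new residual is $v-\sum_lv_le_l=0$.

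Finally, distribute the walkers at each state uniformly at random among their destinations, with the corrected numbers. The new configuration lies in $T$. A given walker at any state $h$ moves to $h'$ with probability $\E N_{hh'}/n_h=Q(h,h')$. Thus every $q_j$ is a lumping.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{app:main}

Throughout, $F$ is a filter on $\GG_\kappa$ and $\varepsilon=\dfc(F)<\infty$. For finite $\kappa'\le\kappa$, we pass between graphs in $\GG_{\kappa'}$ and chains with node weights via $L=\kappa'(Id-P)$.

\paragraph{From lumpings to coarse-grainings:}
Lumpings need not be onto and ignore node weights. The rule for disjoint unions removes both differences.

\begin{Lem}\label{masses}
Let finitely many lumpings $q:T\to G$ be given, from one chain $T$ to possibly different graphs $G\in\GG_{\kappa'}$. Give all nodes of $T$ the same sufficiently small weight. Then for each of these lumpings and every signal $f$ on its target,
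\[
\big\|F(T)(f\circ q)-(F(G)f)\circ q\big\|\le\varepsilon\|f\| .
\]
\end{Lem}

\begin{proof}
Let the common weight $t$ be so small that $t|T|$ is less than every node weight of every target. Let $G'$ have the same Laplacian as $G$, and node weights $\mu_x-t|q^{-1}(x)|$. Map $T\sqcup G'$ onto $G$ by $q$ on $T$ and by the identity on $G'$. The node weights add up to those of $G$, and the Laplacians are intertwined. So this is an exact coarse-graining with coarse graph $G$. Since $F(T\sqcup G')=F(T)\oplus F(G')$, the claim follows from the definition of the defect.
\end{proof}

\paragraph{Linear relations are inherited:}
Every linear relation that holds for all powers of the Laplacian holds approximately for $F$.

\begin{Lem}\label{relations}
For $a=1,\dots,\ell$, let $G_a\in\GG_\kappa$, let $o_a$ be a node of $G_a$, and let $f_a$ be a signal on $G_a$. If $\sum_a(L_a^kf_a)(o_a)=0$ for all $k\ge0$, then
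\[
\Big|\sum_a(F(G_a)f_a)(o_a)\Big|\le\varepsilon\sum_a\|f_a\| .
\]
\end{Lem}

\begin{proof}
Fix a finite $\kappa'\le\kappa$ such that all $G_a\in\GG_{\kappa'}$, and put $P_a=Id-L_a/\kappa'$. The hypothesis is equivalent to $\sum_a(P_a^kf_a)(o_a)=0$ for all $k\geq 0$.

For $\delta\in(0,1)$, let $P_{a,\delta}=(1-\delta)P_a+\delta\,\one e_{o_a}^\top$. This chain restarts at $o_a$ with probability $\delta$ in each step. Conditioning on the last restart gives
\[
(P_{a,\delta}^kf_a)(o_a)=(1-\delta)^k(P_a^kf_a)(o_a)+\sum_{j<k}\delta(1-\delta)^j(P_a^jf_a)(o_a).
\]
The coefficients do not depend on $a$, so the hypothesis also holds for the $P_{a,\delta}$. By continuity of $F$, it suffices to prove the claim for these chains, with unchanged node weights. We may thus assume $P_a(x,o_a)\ge\delta$ for all $a$ and $x$.

Let $X=\prod_a\mathcal G_a$ and $P=\bigotimes_aP_a$. The projections $\mathrm{pr}_a$ are lumpings. Put $o=(o_a)_a$ and $f=\sum_af_a\circ\mathrm{pr}_a$. Then $(P^kf)(o)=0$ for all $k$. Since $P(x,o)\ge\delta^\ell$ for all $x$, applying $P$ shrinks the difference between maximum and minimum of a function by the factor $1-\delta^\ell$. Hence $P^kf\to0$, and Lemma~\ref{cancel} applies.

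Given $\eta>0$, take $H,\varphi,r,T,\tau,q_j$ from that lemma, and give $H$ unit node weights. The graphs in $\GG_{\kappa'}$ with at most $N_0$ nodes and unit node weights form a compact set, up to relabelling. So $\|F(H)\|\le C$ with $C$ independent of $\eta$. Identity (\ref{cancelid}) reads
\[
\sum_{j=1}^n\Big(\sum_af_a\circ(\mathrm{pr}_a\circ\varphi\circ q_j)+r\circ q_j\Big)=0 .
\]
Apply $F(T)$, evaluate at $\tau$, and use Lemma~\ref{masses} on each summand. The lumping $\mathrm{pr}_a\circ\varphi\circ q_j$ sends $\tau$ to $o_a$. After dividing by $n$, we obtain
\[
\Big|\sum_a(F(G_a)f_a)(o_a)\Big|\le\varepsilon\sum_a\|f_a\|+(C+\varepsilon)\eta .
\]
Now let $\eta\to0$.
\end{proof}

\paragraph{Correcting the filter:}
By equivariance, it suffices to consider graphs with node sets $\{1,\dots,N\}$, $N\ge1$. Let $\mathcal M$ be the real vector space of finitely supported families $(f_{G,x})$, indexed by such graphs $G\in\GG_\kappa$ and nodes $x$, where $f_{G,x}$ is a signal on $G$. Give it the norm $\sum_{G,x}\|f_{G,x}\|$. Linear functionals on $\mathcal M$ correspond bijectively to assignments of matrices $G\mapsto E(G)$, via
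\[
\Lambda_E\big((f_{G,x})\big)=\sum_{G,x}(E(G)f_{G,x})(x),\qquad\text{and}\qquad\|\Lambda_E\|=\sup_G\|E(G)\| .
\]
Let $\mathcal N$ be the common kernel of the functionals $\Lambda_{L^k}$, $k\ge0$. By Lemma~\ref{relations}, the restriction of $\Lambda_F$ to $\mathcal N$ has norm at most $\varepsilon$. The Hahn--Banach theorem extends it to a functional $\Lambda_E$ on $\mathcal M$ with $\sup_G\|E(G)\|\le\varepsilon$.

Put $S=F-E$. Then $S$ is bounded on compact sets of graphs, and $\Lambda_S$ vanishes on $\mathcal N$. Restrict to families supported on a given finite set of graphs. These form a finite-dimensional space, on which $\Lambda_S$ must be a linear combination of the $\Lambda_{L^k}$. Thus:
\begin{equation}\label{finitepoly}
\text{On each finite set of graphs, }S(G)=p(L)\text{ for one real polynomial }p .
\end{equation}
It remains to show that these polynomials are described by one symbol.

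\paragraph{Embedding Jordan blocks:}

\begin{Lem}\label{embed}
Let $\Omega\subset U_\kappa$ be compact and $d\ge1$. There are $s>0$, a finite $\kappa'\le\kappa$, an integer $N$, and $B\in\C^{N\times d}$ of rank $d$ with the following property. For every upper bidiagonal $A\in\C^{d\times d}$ with diagonal entries in $\Omega$ and superdiagonal entries $s$, some graph in $\GG_{\kappa'}$ with $N$ nodes of unit weight satisfies $LB=BA$.
\end{Lem}

\begin{proof}
Choose $\kappa'$ with $\Omega\subset U_{\kappa'}$. For small $s$, there is $\theta\in(0,1)$ such that all matrices $Id-A/\kappa'$ have Euclidean operator norm at most $\theta$. Let the rows of $B$ be finitely many points of the unit ball of $\C^d$ whose convex hull contains the ball of radius $\theta$. Then $B$ has rank $d$, and each row of $B(Id-A/\kappa')$ is a convex combination of rows of $B$. So $B(Id-A/\kappa')=PB$ for a stochastic $P$. Take $L=\kappa'(Id-P)$.
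\end{proof}

\paragraph{Holomorphy:}
Suppose the Laplacian of some $G\in\GG_\kappa$ has a Jordan block of size greater than $j$ at $\lambda$. Put $g_j(\lambda)=p^{(j)}(\lambda)$, where $S(G)=p(L)$. This does not depend on $p$, because the matrix $p(L)$ determines that derivative. It does not depend on $G$ either, by (\ref{finitepoly}) applied to pairs of graphs. In Lemma~\ref{embed}, the matrix $A$ is a restriction of $L$ and has exactly one Jordan block for each eigenvalue. So $g_j(\lambda)$ is defined for all $\lambda\in U_\kappa$ and all $j$. Let $g=g_0$, and set $g=0$ at boundary points that are never eigenvalues. Since the polynomials are real, $g(\bar z)=\overline{g(z)}$.

Fix $\lambda\in U_\kappa$, a compact neighbourhood $\Omega\subset U_\kappa$ of $\lambda$, and $j\ge1$. Use Lemma~\ref{embed} with $d=j+2$ and diagonal $(\lambda,\dots,\lambda,z)$, where $z\in\Omega\setminus\{\lambda\}$. For the resulting graph, write $S(G)=p(L)$, so that $S(G)B=B\,p(A)$. These graphs lie in a compact set, and $B$ is fixed and injective. Hence $p(A)$ is bounded uniformly in $z$. Its upper right entry is $s^{j+1}$ times the divided difference of $p$ at the diagonal entries, namely
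\[
\frac{s^{j+1}}{(z-\lambda)^{j+1}}\Big(g(z)-\sum_{i=0}^j\frac{g_i(\lambda)}{i!}(z-\lambda)^i\Big).
\]
Therefore
\[
g(z)=\sum_{i=0}^j\frac{g_i(\lambda)}{i!}(z-\lambda)^i+O(|z-\lambda|^{j+1}).
\]
The case $j=1$ shows that $g$ is complex differentiable at every $\lambda\in U_\kappa$. The general case then gives $g_j=g^{(j)}$. So $g$ is a symbol and $S(G)=g(L)$ for all $G$. Since $\|F(G)-S(G)\|\le\varepsilon$, this proves (\ref{mainbound}).

\paragraph{Optimality of the constant:}
Fix $0<\eta<1/4$. Let $\phi:[0,1]\to[0,1]$ be continuous, with $\phi=0$ on $[0,\frac12]$ and $\phi=1$ on $[\frac12+\eta,1]$. For $s>0$, consider the stochastic matrix $R=s(s\,Id+L)^{-1}$ and the filter $F(G)_{ij}=\phi(R_{ij})$. Each row of $F(G)$ has at most one non-zero entry, which lies in $(0,1]$. For an exact coarse-graining, $R\Ju=\Ju\underline R$ gives $\underline R_{q(i)q(j)}\ge R_{ij}$. So if row $i$ of $F(G)\Ju$ is non-zero, then row $q(i)$ of $F(\underline G)$ has its non-zero entry in the same position. Hence $\dfc(F)\le1$.

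Now take nodes $0,1,2$ of unit weight, with only the edges $W_{01}=a(\frac12+2\eta)$ and $W_{02}=a(\frac12-2\eta)$, where $0<a<\kappa$. Choose $s$ so small that $R_{01}=\frac a{a+s}(\frac12+2\eta)\ge\frac12+\eta$. The signal $f=(0,\frac{1-4\eta}{1+4\eta},-1)$ has $\|f\|=1$ and $Lf=0$. Thus $(g(L)f)(0)=0$ for every symbol, whereas $(F(G)f)(0)=\frac{1-4\eta}{1+4\eta}$. Letting $\eta\to0$ completes the proof of Theorem~\ref{main}. \qed

\section{Proofs for Section \ref{banks}}\label{app:banks}

\begin{proof}[Proof of Theorem \ref{bounded}]
An absolutely summable series defines a consistent filter with $\|F(G)\|\le\sum_k|a_k|$. Conversely, let $F=g(L)$ be consistent and bounded by $C$. Expand $g(\kappa(1-w))=\sum_ka_kw^k$ for $|w|<1$.

Consider the chain on $\{0,\dots,n\}$ that moves from $k$ to $k+1$ and stays at $n$. Then $Pe_0=0$ and $Pe_k=e_{k-1}$ for $0<k<n$. So $F(G)_{0k}=a_k$ for $k<n$, and letting $n\to\infty$ gives $\sum_k|a_k|\le C$. Continuity of $F$ on two-node graphs gives $g(0)=\lim_{\lambda\downarrow0}g(\lambda)=\sum_ka_k$.

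If $P$ has positive entries, all its eigenvalues other than $1$ lie in the open unit disc. Hence $F(G)=\sum_ka_kP^k$ for such $P$, and by continuity for all stochastic $P$.
\end{proof}

For the unbounded case we need an estimate that is uniform in the weights. Let $\Sigma_N$ be the closure of the sector with $\vartheta=\frac\pi2-\frac\pi{2N}$.

\begin{Lem}\label{sector}
For $N\ge2$ there is $C_N$ such that every graph with at most $N$ nodes satisfies
\[
\|g(L)\|\le C_N\sup\{|g(z)|:\ z\in\Sigma_N,\ |z|\le2\|L\|\}
\]
for all $g:U_\infty\cup\{0\}\to\C$ that are holomorphic on $U_\infty$.
\end{Lem}

\begin{proof}
After adding isolated nodes, we may assume there are exactly $N$. We use two classical facts. First, the non-zero eigenvalues of $L$ satisfy $|\arg\lambda|\le\frac\pi2-\frac\pi N$ \citep{dynkin}. Second, the entries of the adjugate of $z\,Id+L$ are polynomials in $z$ with non-negative coefficients, by the matrix-forest theorem \citep{forest}. The row sums of this adjugate are $\det(z\,Id+L)/z$, since $L\one=0$. With $\lambda_1,\dots,\lambda_N$ the eigenvalues, it follows for $z\notin\sigma(L)$ that
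\[
\|(z\,Id-L)^{-1}\|\le\frac{\det(|z|\,Id+L)}{|z|\,|\det(z\,Id-L)|}\le\frac1{|z|}\prod_{j=1}^N\frac{|z|+|\lambda_j|}{|z-\lambda_j|}.
\]
Let $\eta=\sin\frac\pi{2N}$, and let $\Gamma$ be the boundary of the union of the discs $|z-\lambda_j|<\eta|\lambda_j|$ with $\lambda_j\ne0$. These discs lie in $\Sigma_N\cap\{0<|z|\le2\|L\|\}$. On $\Gamma$, each factor of the product is at most $1+2/\eta$. Moreover $\int_\Gamma|dz|/|z|\le2\pi N\eta/(1-\eta)$. The claim now follows from
\[
g(L)=g(0)\Pi_0+\frac1{2\pi i}\oint_\Gamma g(z)(z\,Id-L)^{-1}dz ,
\]
as $\Pi_0=\lim_{t\to\infty}e^{-tL}$ is stochastic.
\end{proof}

We also use Mergelyan's theorem \citep[Theorem~20.5]{rudin}: on a compact set with connected complement, a continuous function that is holomorphic in the interior is a uniform limit of polynomials.

\begin{proof}[Proof of Theorem \ref{unbounded}]
Let $F$ be consistent, so that $F=g(L)$ by Theorem~\ref{main}. Apply Lemma~\ref{embed} with $d=1$ and $\Omega=\Sigma_N\cap\{|z|=1\}$. This gives a vector $B\neq0$ and graphs $G_z$, $z\in\Omega$, on a fixed node set with unit node weights and bounded edge weights, for which $L_zB=zB$. Let $tG_z$ have its edge weights multiplied by $t>0$. Then
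\begin{equation}\label{readoff}
F(tG_z)B=g(tz)B .
\end{equation}
As $t\to0$, these graphs converge, uniformly in $z$, to an edgeless graph, on which $F$ equals $g(0)Id$. So $g$ has the stated limits.

Conversely, suppose $g$ has these limits. By Mergelyan's theorem, it is a uniform limit of polynomials on each set $\Sigma_N\cap\{|z|\le\varrho\}$. By Lemma~\ref{sector}, $g(L)$ is then a locally uniform limit of polynomials in $L$, and hence continuous. The other properties of a consistent filter hold for every symbol.

For the second claim, $\int e^{-tL}d\nu$ is consistent and stable, because $e^{-tL}$ is stochastic. For the converse we use a discretization argument classical for Laplace transforms \citep{widder}. Let $F=g(L)$ be bounded by $C$. For each finite $\kappa$, the proof of Theorem~\ref{bounded} shows that the Taylor coefficients $a_k$ of $g(\kappa(1-w))$ satisfy $\sum_k|a_k|\le C$. The measure $\nu_\kappa=\sum_ka_k\delta_{k/\kappa}$ thus has total variation at most $C$, and for $z\in U_\infty$,
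\[
\int e^{-tz}d\nu_\kappa(t)=g\big(\kappa(1-e^{-z/\kappa})\big)\longrightarrow g(z)\qquad(\kappa\to\infty).
\]
Let $\nu$ be a weak-$*$ limit point in the dual of $C_0([0,\infty))$. Then $g(z)=\int e^{-tz}d\nu(t)$ on $U_\infty$. Letting $z\downarrow0$ gives the same formula at $z=0$. Hence $g(L)=\int e^{-tL}d\nu(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{scale}]
(a)$\Rightarrow$(b). By (\ref{readoff}), $g$ is bounded on every sector. Apply scale-insensitivity to two-node graphs that collapse to a point. Since $\Jd(1,-1)^\top=0$, we get $g(\lambda)\to0$ as $\lambda\to+\infty$. The functions $z\mapsto g(cz)$ are thus uniformly bounded on compact subsets of $U_\infty$, and tend to zero on $(0,\infty)$ as $c\to\infty$. By Vitali's theorem they tend to zero locally uniformly, which is (b).

(b)$\Rightarrow$(c). The map $w=1/(1+z)$ sends $\Sigma_N\cup\{\infty\}$ homeomorphically onto a closed lens with corners $0$ and $1$. As a function of $w$, the symbol is continuous on this lens, holomorphic inside, and zero at $w=0$. By Mergelyan's theorem it is a uniform limit of polynomials $p(w)$. We may subtract $p(0)$, and by the symmetry of $g$ take real coefficients. Now apply Lemma~\ref{sector} to $g(z)-p(1/(1+z))$.

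(c)$\Rightarrow$(a). Dir-ResolvNet filters are bounded, since $(Id+L)^{-1}$ is stochastic. They are scale-insensitive by \citet{holonets}; we include a short argument. Let $R$ be a limit point of $R_c=(Id+L^{\rm regular}+cL^{\rm high})^{-1}$. Dividing the defining equation of $R_c$ by $c$ gives $L^{\rm high}R=0$, that is, $R=\Ju\Jd R$. Multiplying it by $\Jd$ and using $\Jd L^{\rm high}=0$ gives $(Id+\underline L)\Jd R=\Jd$. Hence $R_c\to\Ju(Id+\underline L)^{-1}\Jd$, and powers converge accordingly since $\Jd\Ju=Id$. Both properties in (a) pass to limits that are uniform at bounded size.
\end{proof}

\section{Proof of Theorem \ref{twosided}}\label{app:two}

The implication (c)$\Rightarrow$(a) follows by applying (c) to the set $\{G,\underline G\}$. We prove (a)$\Rightarrow$(b) through the following lemma. Orthogonality refers to the weights $\mu$.

\begin{Lem}\label{reducing}
Assume (a). Let $G$ be in the class, and let $E$ be an orthogonal projection that commutes with $L$ and satisfies $E\one=0$. Then $F(G)E=EF(G)$.
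\end{Lem}

\begin{proof}
Write $\mu=|\mu|\,\omega$, with $\omega$ a probability vector. Being self-adjoint, $E$ also commutes with $L^*$, and $\omega^\top E=0$.

\textbf{Step 1: Reduction to rational data.} Replacing $L$ by $L+\delta(Id-\one\omega^\top)$ preserves the class and all hypotheses. By continuity, we may thus assume that $W_{ij}>0$ for all $i\neq j$.

Choose an orthonormal basis of $\ell^2(\omega)$ that begins with $\one$, followed by a basis of the range of $E$. Approximate $\omega$ by a rational probability vector $\omega'$, and the basis vectors other than $\one$ by rational vectors. Gram--Schmidt in $\ell^2(\omega')$ then gives a real unitary $V:\ell^2(\omega)\to\ell^2(\omega')$ close to the identity matrix, with $V\one=\one$. The range of $VEV^{-1}$ has a rational basis, so this orthogonal projection has rational entries. The matrix $VLV^{-1}$ has negative off-diagonal entries, it and its adjoint annihilate $\one$, and it is self-adjoint if $L$ is. So it is the Laplacian of a nearby graph in the class, with node weights $|\mu|\,\omega'$. By continuity, we may assume that $\omega$ and $E$ are rational.

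\textbf{Step 2: A transport plan for both directions.} Choose $\kappa$ so large that $P=Id-L/\kappa$ has positive entries. Its adjoint $P^*$ is stochastic too, and
\[
\Gamma(x,x'):=\omega_xP(x,x')=\omega_{x'}P^*(x',x)
\]
is a probability distribution. The positive stochastic matrices $PP^*$ and $P^*P$ are strict contractions on $\one^\perp$. We may therefore define
\[
\alpha=\sum_{k\ge0}(PP^*)^kE,\qquad\beta=\sum_{k\ge0}(P^*P)^kE .
\]
As $E$ commutes with $P$ and $P^*$,
\begin{equation}\label{ab}
P^*\alpha=\beta P^*,\qquad P\beta=\alpha P,\qquad\alpha-PP^*\alpha=E=\beta-P^*P\beta .
\end{equation}
For a matrix $A$, write $\kk A(x,y)=A_{xy}/\omega_y$. Applying $P$ in the first variable of $\kk A$ gives $\kk{PA}$, and applying it in the second gives $\kk{AP^*}$. The same holds with $P$ and $P^*$ exchanged. Define
\[
\psi(x,x',y,y')=\kk\alpha(x,y)+\kk\beta(x',y')-\kk{P^*\alpha}(x',y)-\kk{P\beta}(x,y').
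\]
In each of the following four averages, two terms cancel, and (\ref{ab}) evaluates the other two:
\begin{align*}
\sum_{y'}P(y,y')\,\psi&=\sum_{x'}P(x,x')\,\psi=\kk E(x,y),\\
\sum_{y}P^*(y',y)\,\psi&=\sum_{x}P^*(x',x)\,\psi=\kk E(x',y').
\end{align*}
For small rational $t>0$, put $K=\one\omega^\top+tE$ and $\Theta_{xx'}(y,y')=\Gamma(y,y')\,(1+t\psi(x,x',y,y'))$. Both are positive, $K$ is stochastic, and $\omega^\top K=\omega^\top$. The four averages become
\begin{align}
\sum_{y'}\Theta_{xx'}(y,y')&=K_{xy},&\sum_y\Theta_{xx'}(y,y')&=K_{x'y'},\label{margins}\\
\sum_{x'}P(x,x')\Theta_{xx'}(y,y')&=K_{xy}P(y,y'),&\sum_xP^*(x',x)\Theta_{xx'}(y,y')&=K_{x'y'}P^*(y',y).\label{flows}
\end{align}

\textbf{Step 3: The finer graph.} Choose $n$ such that $nK$ has integer entries. Let $\Omega_x$ be the set of words $w\in\mathcal G^n$ in which each letter $y$ occurs $nK_{xy}$ times. By (\ref{margins}), the matrix $n\Theta_{xx'}$ has integer row and column sums. The polytope of non-negative matrices with given integer margins has integer vertices. So $n\Theta_{xx'}$ is the mean of a random non-negative integer matrix $N$ with the same margins.

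Draw $(x,x')\sim\Gamma$, then the corresponding $N$. Then draw uniformly a pair of words $(w,w')$ in which each pair of letters $(y,y')$ occurs at $N_{yy'}$ positions. Given $(x,x',N)$, the word $w$ is uniform on $\Omega_x$, and $w'$ is uniform on $\Omega_{x'}$. Hence $(x,w)$ and $(x',w')$ have the same distribution $\omega_T(x,w)=\omega_x/|\Omega_x|$. Let $\Gamma_T$ be their joint distribution. Let $T$ be the graph on the pairs $(x,w)$ with $w\in\Omega_x$, with node weights $|\mu|\,\omega_T$ and edge weights given by the off-diagonal part of $\kappa|\mu|\,\Gamma_T$. It is balanced.

Put $q_0(x,w)=x$ and $q_j(x,w)=w_j$ for $1\le j\le n$. Given $(x,w)$, the node $x'$ has distribution $P(x,\cdot)$. If $w_j=y$, then by (\ref{flows}) the conditional probability of $w_j'=y'$ is
\[
\sum_{x'}P(x,x')\,\frac{\Theta_{xx'}(y,y')}{K_{xy}}=P(y,y').
\]
Conditioning on $(x',w')$ instead gives the same statements for $P^*$. Each $q_j$ pushes $\omega_T$ forward to $\omega$. So $q_0,\dots,q_n$ are two-sided exact coarse-grainings of $T$ onto $G$. If $G$ is undirected, replace $\Gamma_T$ by $(\Gamma_T+\Gamma_T^\top)/2$. This makes $T$ undirected and preserves these properties.

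By the definition of $\Omega_x$, every signal $f$ on $G$ satisfies $(Kf)\circ q_0=\frac1n\sum_{j=1}^nf\circ q_j$. Applying $F(T)$ and using (a) gives
\[
(F(G)Kf)\circ q_0=\frac1n\sum_{j=1}^n(F(G)f)\circ q_j=(KF(G)f)\circ q_0 .
\]
Thus $F(G)$ commutes with $\one\omega^\top+tE$ for all small rational $t>0$, and hence with $E$.
\end{proof}

\paragraph{Finite sets of graphs:}
Let $G_1,\dots,G_\ell$ be given. Form the disjoint union $G$ of two copies of $G_a$ for each $a$ and each node $x$ of $G_a$. Let $f$ equal $e_x$ on one of these two copies and $-e_x$ on the other. The space of all $p(L,L^*)f$ is invariant under $L$ and $L^*$, and is orthogonal to $\one$. Its orthogonal projection $E$ therefore satisfies the hypotheses of Lemma~\ref{reducing}. So $F(G)f=EF(G)f=p(L,L^*)f$ for some $p$. Reading this equation on each copy gives $F(G_a)=p(L_a,L_a^*)$ for all $a$. This proves (b).

\paragraph{Compact sets of graphs:}
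We use the following Stone--Weierstrass theorem (\citealp{kaplansky}; \citealp[\S11.1]{dixmier}). Let $\mathcal B$ be a unital $C^*$-algebra whose irreducible representations are finite-dimensional. Then any unital $C^*$-subalgebra that separates the pure states of $\mathcal B$ equals $\mathcal B$.

Identify $\ell^2(\mu)$ with $\C^N$ by multiplication with $\sqrt\mu$. Work in the $C^*$-algebra of continuous matrix-valued functions on the given compact set. Let $\mathcal A$ be the unital $C^*$-subalgebra generated by $L$, and $\mathcal B$ the one generated by $L$ and $F$. Irreducible representations of $\mathcal B$ are finite-dimensional, as the matrix size is bounded. Each pure state of $\mathcal B$ extends to a pure state of the ambient algebra, and so depends only on the value at one graph. By (b), $\mathcal A$ and $\mathcal B$ have the same image under evaluation at any two graphs. Hence $\mathcal A$ separates the pure states of $\mathcal B$, and $F\in\mathcal A$. Taking real parts of the coefficients of approximating polynomials gives (c).

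\paragraph{Undirected graphs:}
Here $L^*=L$. Assume (b), and let $g(\lambda)$ be the eigenvalue of $F$ on the vector $(1,-1)^\top$ for the two-node graph with eigenvalue $\lambda$. Then $g$ is continuous on $[0,\infty)$. Given $G$, apply (b) to $G$ together with the two-node graphs of all $\lambda\in\sigma(L)$. The resulting polynomial agrees with $g$ on $\sigma(L)$, so $F(G)=g(L)$. Conversely, every continuous $g$ defines a filter satisfying (c), by the Weierstrass approximation theorem. \qed

\end{document}
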